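# Limitations of Instance-Independent Surrogates for Gradient Descent in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic generalization bounds fail for gradient descent (GD) in stochastic convex optimization, even after its output is perturbed by Gaussian noise. The standard counterexamples can be repaired, however, by a surrogate that reproduces the *losses* of GD only on average. In this work, we determine how far such repairs can go. We let a surrogate output an arbitrary random loss function, and we let it be tuned with polynomially many bits about the data distribution.

We construct smooth convex problems on which every such surrogate gives a vacuous mutual information bound, a conditional mutual information (CMI) bound of $\tilde\Omega(n^{-1/4})$, and a variance-sensitive CMI bound of $\tilde\Omega(n^{-1/3})$. GD itself generalizes at rate $n^{-1/2}$. All three exponents are optimal. For Lipschitz convex losses, dimension $\Theta(n^2)$ is necessary and sufficient for the first failure.

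## 1 Introduction

In this work, we study surrogates for GD that are designed without knowing the data distribution. With $n$ samples, GD has generalization error $O(n^{-1/2})$ on convex, Lipschitz, bounded problems. Haghifam et al. [HRT+23] proved that bounds based on input–output mutual information (IOMI) [XR17] and CMI [SZ20] can nevertheless be vacuous, even for a Gaussian perturbation of the final iterate. They asked whether another *instance-independent surrogate* succeeds, and in which dimension failure begins.

Livni [Liv23] and Attias et al. [ADH+24] then proved information lower bounds for every accurate learner. This rules out surrogates that output a parameter vector and are not tuned to the distribution.

In all of these counterexamples the information sits in the parameter vector, and little of it is needed to describe the losses. Sefidgaran, Nadjahi and Zaidi [SNZ25] exploited this, recovering the rate $n^{-1/2}$ by random projection and quantization. The mechanism is simple. If the loss is $-\langle w,z\rangle$, $W$ is the output and $\xi$ is a standard Gaussian vector, then $z\mapsto-\langle W+\xi,z\rangle$ is an unbiased estimate of the loss function. It has constant variance and carries at most half a nat about the sample, in any dimension.

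We show that no such repair works for general convex losses. In our problems, the loss function of every near-optimal parameter identifies training points.

### 1.1 Contributions

1. We determine, up to logarithmic factors, the best bound for GD that instance-independent surrogates give in the worst case (Theorems 2 and 3).

   | Bound applied to the surrogate | Lower bound | Upper bound |
   |---|---|---|
   | IOMI | $\Omega(1)$ | $O(1)$ |
   | CMI, scaled by the range | $\Omega((n\log n)^{-1/4})$ | $O(n^{-1/4})$ |
   | CMI, scaled by the variance | $\Omega((n\log n)^{-1/3})$ | $O(n^{-1/3})$ |

   The lower bounds cover the Gibbs algorithm, noisy GD and random sketches of the loss, each with distribution-dependent tuning. For these three bounds, this answers the third open question of [HRT+23] negatively.

2. We show that the IOMI bound becomes vacuous for all such surrogates at dimension $\Theta(n^2)$, and not earlier (Theorem 4).

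3. We extend the failure to individual-sample IOMI bounds and to PAC-Bayes bounds with any prior (Corollary 5).

### 1.2 Related Work

The lower bounds of [HRT+23, Liv23, ADH+24] do not extend to our surrogates, because their instances admit surrogates with rate $n^{-1/2}$ (Section 3). Yueksel [Yue26] proves lower bounds for the loss-difference CMI of proper learners. He notes that they do not cover projected bounds, and that rescaling by the second moment restores the right order on his examples.

Our construction uses the fingerprinting code of Boneh and Shaw [BS98], padded as in [BUV14, PTU24]. It also uses Feldman's maximum-of-inner-products loss [Fel16], parity embeddings [KOR00] and random cosine features [RR07]. The new step is to make a code readable from the *average* behavior of convex Lipschitz losses, and to spread it over many training points.

Theorem 4 adapts the data-processing approach to memorization of Feldman, Kornowski and Lyu [FKL25]. The upper bounds use the near-linearity of convex losses around near-minimizers, as in [CLY24], and randomized multilevel estimation [RG15].

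## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $c,C>0$ are universal constants, and $n$ is sufficiently large throughout. Superscripts on $\mathbb E$, $\mathbb P$ and $I$ denote conditioning. Hamming distance is $d_H$.

We use the Donsker–Varadhan inequality $\mathrm{KL}(Q\|P)\ge \mathbb E_Q\varphi-\log\mathbb E_Pe^{\varphi}$. For an event $A$ and $\lambda>0$, it gives
$$\mathrm{KL}(Q\|P)\ge\lambda Q(A)-\log(1+e^\lambda P(A)).\tag{1}$$
If $\xi$ is standard Gaussian and independent of $(X,Y)$, then for any function $\varphi$,
$$I(X+\sigma\xi;X\mid Y)\le \mathbb E\|X-\varphi(Y)\|^2/(2\sigma^2).\tag{2}$$

### 2.2 Stochastic Convex Optimization

The class $\mathcal C$ consists of problems $(\mathcal W,\mathcal Z,f)$ of the following form. The domain $\mathcal W$ is a closed convex subset of the unit ball of $\mathbb R^d$ containing $0$. Each $f(\cdot,z)$ is convex, with subgradients $g(w,z)$ of norm at most one. We normalize $f(0,z)=0$, which affects neither GD nor its expected generalization error.

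For a distribution $\mathcal D$ and a sample $S=(Z_1,\dots,Z_n)\sim\mathcal D^n$, let $F$ and $\hat F$ be the population and empirical risks, and let $F^\star=\min F$. Let $W$ be the last iterate of projected GD started at $0$, with $n^2$ steps of size $n^{-3/2}$. The standard optimization bound and the stability bound of [BFGT20], as stated in [HRT+23, Eqs. (1)–(2)], give
$$\mathbb E\hat F(W)\le F^\star+3/\sqrt n,\qquad \mathbb EF(W)\le F^\star+11/\sqrt n.\tag{3}$$

For CMI, let $\tilde S$ be a $2\times n$ array of independent draws from $\mathcal D$, and let $U$ be uniform on $\{0,1\}^n$. In column $i$, the bit $U_i$ selects the training point $Z_i$. The other entry $Z_i'$ is the *ghost* point. For a function $h$, put $\delta_i(h)=h(Z_i')-h(Z_i)$.

## 3 Main Question and Overview of the Results

A **surrogate** draws a seed $\Theta$ independently of the data. From $(S,\Theta)$ and private randomness, it outputs a jointly measurable random function $H:\mathcal Z\to\mathbb R$, with pointwise mean $\bar H=\mathbb E^SH$. It is *proper* if $H=f(\tilde W,\cdot)$ for some $\tilde W\in\mathcal W$.

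With $\mathcal G=(\tilde S,\Theta)$, define
$$v^{\mathcal G}=\mathbb E^{\mathcal G}\frac1n\sum_i\delta_i(H)^2,\qquad V=\mathbb Ev^{\mathcal G},\qquad \mathrm{Res}=\mathbb E\frac1n\sum_i\big|\delta_i(\bar H-f(W,\cdot))\big|,$$
$$I^{\mathcal G}=I^{\mathcal G}(H;U),\qquad \mathrm{CMI}=\mathbb EI^{\mathcal G},\qquad \mathrm{IOMI}=I(H;S\mid\Theta).$$
Let $\mathrm{osc}$ be the essential supremum of $\sup_{z,z'}|H(z)-H(z')|$. The three bounds we study are
$$\mathsf B^{\rm MI}=\sqrt{\frac{2V\,\mathrm{IOMI}}n}+\mathrm{Res},\qquad \mathsf B^{\rm osc}=\mathrm{osc}\sqrt{\frac{2\,\mathrm{CMI}}n}+\mathrm{Res},\qquad \mathsf B^{\rm var}=\mathbb E\sqrt{\frac{2v^{\mathcal G}I^{\mathcal G}}n}+\mathrm{Res}.$$
The information term of $\mathsf B^{\rm var}$ is the one in [SNZ25, Theorem 1], whose argument we recall.

**Proposition 1.** $|\mathbb E[F(W)-\hat F(W)]|\le\mathsf B^{\rm var}\le\min\{\mathsf B^{\rm MI},\mathsf B^{\rm osc}\}$.

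*Proof.* The generalization error is within $\mathrm{Res}$ of $\mathbb E\frac1n\sum_i\delta_i(H)$. Given $(\mathcal G,H)$, the magnitudes $|\delta_i(H)|$ are fixed and $U$ determines the signs. Under uniform signs, their average is sub-Gaussian with variance proxy $n^{-2}\sum_i\delta_i(H)^2$. Apply Donsker–Varadhan given $(\mathcal G,H)$, then Cauchy–Schwarz given $\mathcal G$. The second inequality follows from Cauchy–Schwarz, $V\le\mathrm{osc}^2$ and $\mathrm{CMI}\le\mathrm{IOMI}$. ∎

**Remark (the residual).** The residual charges only for the bias of $H$, but it does so point by point. Some such requirement is necessary. If only signed generalization errors are compared, as in the statement of [SNZ25, Theorem 1], then $H=0$ "bounds" the generalization error by itself. If only risks are compared, the constant function $H\equiv\hat F(W)$ gives a similar tautology. For proper surrogates, Theorem 2 also covers the risk-level residual of [HRT+23].

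The earlier counterexamples are easy in this framework. For a loss $-\langle w,z\rangle+\varphi(w)$, the surrogate from the introduction has $\mathrm{Res}=0$, $V\le8$ and $\mathrm{IOMI}\le1/2$. In the remaining construction of [HRT+23], $\|W\|=O(n^{-1/2})$ with high probability, so $H=0$ suffices.

In [HRT+23], the noise variance may be tuned to $\mathcal D$. We allow much more general tuning. A **$b$-bit family** is a set of at most $2^b$ surrogates, chosen with knowledge of $n$ and of the problem. A member is then chosen with full knowledge of $\mathcal D$. Real hyperparameters are covered once they are rounded to $b$ bits. A member is *admissible* for $\mathcal D$ if $V\le2^b$, which is automatic for proper surrogates.

Our question is whether, for any of the three bounds and $b$ polynomial in $n$,
$$\sup_{\text{problems in }\mathcal C}\ \ \inf_{b\text{-bit families}}\ \ \sup_{\mathcal D}\ \ \min_{\text{admissible members}}\mathsf B\ \overset{?}{\in}\ O(n^{-1/2}).$$
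Sections 4 and 5 show that the left side is $\Theta(1)$, $\tilde\Theta(n^{-1/4})$ and $\tilde\Theta(n^{-1/3})$, respectively.

## 4 Failure of Instance-Independent Surrogates

**Theorem 2.** *Let $n\le b\le2^{n^{1/4}}$. For each inequality below, there is a problem in $\mathcal C$ with $32$-smooth losses, a finite data space and dimension $\mathrm{poly}(n,b)$ with the following property. For every $b$-bit family, there is a distribution under which all admissible members satisfy that inequality:*
$$\text{(a) }\ \mathsf B^{\rm MI}\ge c,\qquad\text{(b) }\ \mathsf B^{\rm osc}\ge c(n\log b)^{-1/4},\qquad\text{(c) }\ \mathsf B^{\rm var}\ge c(n\log b)^{-1/3}.$$
*For proper members, the same holds with $\mathrm{Res}$ replaced by $\mathbb E|F(\tilde W)-F(W)|$.*

*Proof overview.* The full proof is in Appendix A.

- **Construction.** Each row of a hidden matrix $u$ is a word of a padded fingerprinting code. Most data points are *signals* of one of $m$ types, and each type sees codewords from a few rows. Signals force every near-optimal parameter to be close to a unit vector $w_u$. A fraction $p\asymp m^{-1/2}$ of the points are *queries*, on which the loss of $w_u$ follows a test function $\Phi_u$.
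- **Decoding.** A surrogate with residual below $cp$ must correlate with $\Phi_u$. The test functions are nearly orthogonal, so even exponentially small correlation confines $u$ to the neighborhood of a list of controlled size.
- **Tracing.** Each correctly decoded row points to a training example. No type sees many rows, so about $m/\log b$ distinct examples are identified.
- **Balancing.** A surrogate either pays residual $m^{-1/2}$ or pays for this information. With range scaling, the latter costs about $\sqrt{m/n}$. With variance scaling it costs about $\sqrt{pm/n}$, since queries are rare. The choices $m\approx n^{1/2}$ and $m\approx n^{2/3}$ give (b) and (c). ∎

**Remark.** The proof uses only the excess risk of GD. The theorem therefore holds for every learner that attains the minimax rate.

## 5 Tightness of the Lower Bounds

The choice $H=0$ gives $\mathsf B^{\rm MI}\le2$, which matches Theorem 2(a). The other exponents are attained without any tuning.

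**Theorem 3.** *For every problem in $\mathcal C$, there are surrogates that achieve each of the following under every $\mathcal D$, with $V=O(n^{1/6})$:*

*(a) $\mathsf B^{\rm osc}\le Cn^{-1/4}$;*

*(b) $\mathsf B^{\rm var}\le Cn^{-1/3}$;*

*(c) $\mathsf B^{\rm MI}\le C(d/n^2)^{1/7}$, provided $d\le n^2$.*

*A surrogate that depends on $\mathcal D$ without restriction achieves $\mathsf B^{\rm MI}\le Cn^{-1/2}$.*

The proof, in Appendix B, replaces the loss by an affine minorant learned from part of the sample. It uses (3), so it shows that Theorem 2 cannot be improved but does not reprove the guarantees of GD. The last statement shows that some limit on distributional knowledge is necessary.

Part (c) vanishes when $d=o(n^2)$. The next theorem, applied with $b=n$, shows that this threshold is exact.

**Theorem 4.** *For $b\ge n$, there is a problem in $\mathcal C$ of dimension $O(nb)$ such that, for every $b$-bit family, some distribution gives $\mathsf B^{\rm MI}\ge c$ for all admissible members.*

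The proof is in Appendix C. There, each query asks whether a long list of random points contains a point near the optimum. Answering such queries requires $\Omega(d)$ nats about the distribution, and hence $\Omega(d/n)$ nats about the sample.

## 6 Implications for PAC-Bayes and Individual-Sample Bounds

**Corollary 5.** *For the problem and distribution of Theorem 2(a), every admissible member with $\mathrm{Res}\le c$ satisfies the following.*

*(i) $V\sum_iI(H;Z_i)\ge cb$.*

*(ii) Suppose $\mathrm{osc}\le2$, and let $Q(S)$ be the law of $H$ given $S$. For every prior $P$ independent of $S$, we have $\mathrm{KL}(Q(S)\|P)\ge cb$ with probability at least $c$.*

For $b\ge n^2$, part (i) makes the individual-sample bound of [BZV20] vacuous, even with variance scaling. In part (ii) the prior may depend on $\mathcal D$, whereas [HRT+23] treat the single prior $\mathbb EQ(S)$.

## 7 Open Questions

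1. **Logarithms and dimension.** We do not know whether the logarithms in Theorem 2 are necessary, or the smallest dimension in which (b) and (c) hold.
2. **Evaluated information.** Our tracing test reads the whole function $H$. The lower bounds do not cover quantities that see $H$ only on the supersample.

## References

- [ADH+24] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization. ICML 2024. arXiv:2402.09327.
- [BFGT20] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS 2020.
- [BS98] D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. IEEE Trans. Inf. Theory, 1998.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [BZV20] Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information based bounds on generalization error. IEEE JSAIT, 2020.
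- [CC09] E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. GAFA, 2009.
- [CLY24] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS 2024.
- [Fel16] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS 2016.
- [FKL25] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- [HRT+23] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT 2023. arXiv:2212.13556.
- [KOR00] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput., 2000.
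- [Liv23] R. Livni. Information theoretic lower bounds for information theoretic upper bounds. NeurIPS 2023. arXiv:2302.04925.
- [Nel73] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
- [PTU24] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.
- [RG15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.
- [SNZ25] M. Sefidgaran, K. Nadjahi, A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. NeurIPS 2025. arXiv:2510.23485.
- [SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.
- [XR17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.
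- [Yue26] H. Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206.

## Appendix A. Proof of Theorem 2 and Corollary 5

### A.1 Construction

Fix a number of types $m\le n^{5/6}$, to be chosen later, and a large even constant $C_0$. Set
$$\varepsilon=10^{-5},\qquad p=\varepsilon/\sqrt m,\qquad L=8n,\qquad k=C_0n^2b,\qquad r=\lceil4\log4k\rceil,$$
$$s=Lk^2/\varepsilon^2,\qquad\alpha=1/(4ks),\qquad\beta=1/(32m),\qquad N=8/\alpha^2.$$
Then $r=O(\log b)$ and $11/\sqrt n\le p$. Let $\mathcal U=\{\pm1\}^{k\times N}$, and write $u_e$ for row $e$ of $u\in\mathcal U$.

We first decide which types see each row.

**Lemma 6.** *There are $\Gamma_1,\dots,\Gamma_k\subseteq[m]$ such that:*

*(a) every $B\subseteq[m]$ with $|B|\ge m/4$ meets all but at most $m-1$ of them;*

*(b) every $j\in[m]$ lies in at most $2kr/m$ of them.*

*Proof.* Form each $\Gamma_e$ from $r$ independent uniform draws. Property (a) fails with probability at most $2^mk^m(3/4)^{rm}\le2^{-m}$. By Hoeffding's inequality, (b) fails with probability at most $me^{-2kr^2/m^2}<1/2$. ∎

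**Lemma 7.** *There is a map $\psi$ from $\mathcal U$ to the unit sphere of $\mathbb R^{d_0}$, with $d_0=O(kN)$, such that for all $u,v$,*
$$|\langle\psi(u),\psi(v)\rangle-e^{-d_H(u,v)/s}|\le\varepsilon^2.$$

*Proof.* Let each coordinate of $\psi(u)$ be $d_0^{-1/2}$ times the product of a random set of entries of $u$. The sets are independent and include each entry independently with probability $(1-e^{-1/s})/2$. The inner product is then an average of $d_0$ independent signs with mean $e^{-d_H(u,v)/s}$. Apply Hoeffding's inequality and a union bound over the $4^{kN}$ pairs. ∎

Let $u^{(j)}$ be $u$ with every row $e$ such that $j\notin\Gamma_e$ overwritten by ones. Define the unit vector
$$w_u=m^{-1/2}\big(\psi(u^{(1)}),\dots,\psi(u^{(m)})\big).$$
The domain $\mathcal W$ is the unit ball in dimension $md_0=O(n^{17}b^7)$.

**Test functions.** A *query* is a tuple $a=(\phi,(\phi_e,a_e)_{e\le k})$, with $\phi,\phi_e\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ and $a_e\in\{\pm1\}^N$. Let $\nu$ be the uniform law on queries. Write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for covariance and standard deviation under $\nu$. Define
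$$\chi_e(u)=\cos(\phi_e+\alpha\langle a_e,u_e\rangle),\qquad\Phi_u(a)=\cos\Big(\phi+\beta\sum_e\chi_e(u)\Big).$$
Say that $u$ and $v$ *agree* if $d_H(u_e,v_e)\le N/16$ for at least $k/2$ rows.

**Lemma 8.** *Each $\Phi_u$ has mean $0$ and variance $1/2$. Moreover:*

*(a) if $\langle w_u,w_v\rangle>1/2$, then $\max_a|\Phi_u(a)-\Phi_v(a)|\le1/16$;*

*(b) if $u$ and $v$ do not agree, then $\langle\Phi_u,\Phi_v\rangle_\nu\le4^{-b}/2$.*

*Proof.* Averaging over a phase gives $\mathbb E\cos(\phi+x)=0$ and $\mathbb E\cos(\phi+x)\cos(\phi+y)=\frac12\cos(x-y)$. This proves the first claim.

(a) At least $m/4$ types $j$ have $\langle\psi(u^{(j)}),\psi(v^{(j)})\rangle>1/4$. By Lemma 7, these types have $d_H(u^{(j)},v^{(j)})\le2s$. By Lemma 6(a), all but $m-1$ rows therefore satisfy $d_H(u_e,v_e)\le2s$. For those rows, $|\chi_e(u)-\chi_e(v)|\le4\alpha s=1/k$. Hence
$$|\Phi_u-\Phi_v|\le\beta(1+2(m-1))\le1/16.$$

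(b) The variables $X_e=\chi_e(u)-\chi_e(v)$ are independent. They are also symmetric, as shifting $\phi_e$ by $\pi$ shows. Thus
$$\langle\Phi_u,\Phi_v\rangle_\nu=\tfrac12\prod_e\mathbb E\cos(\beta X_e),$$
and every factor lies in $[0,1]$. If $d_H(u_e,v_e)>N/16$, then
$$\mathbb EX_e^2=1-\cos(2\alpha)^{d_H(u_e,v_e)}\ge1-e^{-\alpha^2N/8}\ge\tfrac12.$$
Since $\cos x\le1-x^2/4$ on $[-1,1]$, the corresponding factor is at most $1-\beta^2/8$. There are more than $k/2$ such rows, so the product is at most $e^{-k\beta^2/16}\le4^{-b}$. ∎

**Losses.** A *signal* is a pair $(j,x)\in[m]\times\mathcal U$. Its loss is $-\langle w_{[j]},\psi(x)\rangle$, where $w_{[j]}$ is block $j$ of $w$. For a query $a$, set
$$h_a(w)=\max\Big\{0,\ \max_{v\in\mathcal U}\Big[\langle w,w_v\rangle-\tfrac34+\tfrac14\Phi_v(a)\Big]\Big\},$$
$$f(w,a)=\min_{w'}\big\{h_a(w')+16\|w-w'\|^2\big\}.$$
The function $h_a$ is convex and 1-Lipschitz. Its Moreau envelope $f(\cdot,a)$ is therefore convex, 1-Lipschitz and 32-smooth, and it lies between $h_a-1/64$ and $h_a$. Also $f(0,a)=0$.

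Consider the maximum defining $h_a(w_u)$. The term $v=u$ equals $(1+\Phi_u(a))/4$. Terms with $\langle w_u,w_v\rangle\le1/2$ are nonpositive. By Lemma 8(a), the other terms exceed the term $v=u$ by at most $1/64$. Consequently,
$$\big|f(w_u,a)-\tfrac14(1+\Phi_u(a))\big|\le1/64\quad\text{for all }u,a.\tag{4}$$

**Distributions.** For each row $e$, take an ordered partition $[N]=C_{e,0}\cup\dots\cup C_{e,L}$. The inner classes have size $k$. The two outer classes have equal size, which is at least $N/4$. Write $\mathbf C$ for this collection of partitions.

For a *level* $t\in[L]$, the codeword $c_e(t)$ equals $+1$ on $C_{e,0}\cup\dots\cup C_{e,t-1}$ and $-1$ elsewhere. The hidden matrix $u$ has rows $c_e(1)$.

The distribution $\mathcal D_{\mathbf C}$ draws a query from $\nu$ with probability $p$. Otherwise it draws a uniform type $j$ and independent uniform levels $t_1,\dots,t_k$. It forms the matrix $x$ with rows $c_e(t_e)$ and returns the signal $(j,x^{(j)})$.

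### A.2 Near-Optimal Parameters Correlate with the Test Function

**Lemma 9.** *Under $\mathcal D_{\mathbf C}$, any random $\hat W\in\mathcal W$ with $\mathbb EF(\hat W)\le F^\star+2p$ satisfies $\mathbb E\langle f(\hat W,\cdot),\Phi_u\rangle_\nu\ge3/32$.*

*Proof.* Every signal $(j,x)$ in the support has $d_H(x,u^{(j)})\le Lk^2=\varepsilon^2s$. Lemma 7 gives $\|\psi(x)-\psi(u^{(j)})\|\le2\varepsilon$. The mean signal loss is thus $-\langle w,\mu\rangle$, where $\|\sqrt m\mu-w_u\|\le2\varepsilon$.

Since $|f|\le1$, we have $|F(w)+\langle w,\mu\rangle|\le2p$. It follows that $|\sqrt mF(w)+\langle w,w_u\rangle|\le4\varepsilon$, and so
$$\tfrac12\|w-w_u\|^2\le1-\langle w,w_u\rangle\le\sqrt m\,(F(w)-F^\star)+8\varepsilon.$$
Hence $\mathbb E\|\hat W-w_u\|\le\sqrt{20\varepsilon}\le1/64$. By (4) and the Lipschitz property, the expected covariance is at least $1/8-1/64-1/64$. ∎

### A.3 Correlation Implies Tracing

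Let $K_0=\lceil m/(8r)\rceil$.

**Lemma 10.** *For every $\mathbf C$ and every $h:\mathcal Z\to\mathbb R$, there is a set $\mathcal T(h)=\mathcal T_{\mathbf C}(h)\subseteq\mathcal Z$ with $\mathcal D_{\mathbf C}(\mathcal T(h))\le2^{-3b}$, such that the following holds for every surrogate. Let $\mathbf C$ be uniform and $S\sim\mathcal D_{\mathbf C}^n$, and define*
$$\mathcal E=\big\{\#\{i:Z_i\in\mathcal T(H)\}\ge K_0\big\},\qquad\mathcal B=\big\{\langle H,\Phi_u\rangle_\nu>2^{-b}\|H\|_\nu\big\}\setminus\mathcal E.$$
*Then $\mathbb P(\mathcal B)\le2^{-3b}$.*

*Proof.* **The list.** Among the matrices $v$ with $\langle h,\Phi_v\rangle_\nu>2^{-b}\|h\|_\nu$, choose a maximal set $\mathcal L(h)$ in which no two members agree. Make this choice independently of $\mathbf C$. If the list has $M\ge1$ members, Cauchy–Schwarz and Lemma 8 give
$$M^24^{-b}\le\Big\|\sum_{v\in\mathcal L(h)}\Phi_v\Big\|_\nu^2\le\frac M2+\frac{M^24^{-b}}2.$$
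Thus $|\mathcal L(h)|\le4^b$.

**The test.** If $\langle h,\Phi_u\rangle_\nu\le2^{-b}\|h\|_\nu$, put $\mathcal T(h)=\emptyset$. Otherwise, maximality gives some $y\in\mathcal L(h)$ that agrees with $u$. Let $E$ be the set of rows with $d_H(y_e,u_e)\le N/16$, so $|E|\ge k/2$.

Say that a matrix $y$ *flags* $(e,t)$ if the average of $y_e$ on $C_{e,t-1}$ exceeds its average on $C_{e,t}$ by at least $1/L$. For $e\in E$, the average is at least $1/2$ on $C_{e,0}$ and at most $-1/2$ on $C_{e,L}$. So $y$ flags $(e,t_e^\star)$ for some level $t_e^\star$.

The *score* of a signal $(j,x)$ is the number of $e\in E$ with $j\in\Gamma_e$ and $x_e=c_e(t_e^\star)$. Let $\mathcal T(h)$ consist of the signals with score at least $k/(4n)$. Under $\mathcal D_{\mathbf C}$, the score is dominated by a $\mathrm{Binomial}(k,1/L)$ variable, whose mean is $k/(8n)$. The Chernoff bound gives
$$\mathcal D_{\mathbf C}(\mathcal T(h))\le e^{-k/(24n)}\le2^{-3b}.$$

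**Unused levels are not flagged.** Condition on the random choices that generate the sample, namely its queries, types and levels. These are independent of $\mathbf C$. Call $(e,t)$ *used* if some training signal has type in $\Gamma_e$ and level $t$ in row $e$.

Fix an unused pair $(e,t)$. Condition further on all of $\mathbf C$ except the split of $C_{e,t-1}\cup C_{e,t}$ into its two classes. Every codeword $c_e(t')$ with $t'\ne t$ is constant on this union. So $S$ is now determined, and the split is uniform and independent of $H$.

Fix $y\in\mathcal L(H)$. If $y$ flags $(e,t)$, then one of the two class averages deviates from the average on the union by at least $1/(2L)$, in the corresponding direction. Both classes have at least $k$ elements. By Hoeffding's inequality for sampling without replacement [Hoe63], this has probability at most $2e^{-k/(8L^2)}$.

The probability that any member of the list flags any unused pair is therefore at most
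$$4^b\cdot kL\cdot2e^{-k/(8L^2)}\le2^{-3b},$$
provided $C_0$ is large.

**Counting.** Suppose that no unused pair is flagged and that $\langle H,\Phi_u\rangle_\nu>2^{-b}\|H\|_\nu$. Then every $(e,t_e^\star)$ with $e\in E$ is used, so the training scores sum to at least $k/2$. Points outside $\mathcal T(H)$ contribute at most $k/4$ in total. By Lemma 6(b), each score is at most $2kr/m$. At least $m/(8r)$ training points thus lie in $\mathcal T(H)$, and $\mathcal E$ holds. ∎

### A.4 From Tracing to the Three Bounds

Fix a $b$-bit family. Sum the bound of Lemma 10 over its members and average over $\mathbf C$. This gives one $\mathbf C$ for which every member has $\mathbb P(\mathcal B)\le2^{-2b}$.

Take $\mathcal D=\mathcal D_{\mathbf C}$ and fix an admissible member. For our choices of $m$, the quantity $p/32$ has the order of the claimed lower bound. We may therefore assume $\mathrm{Res}\le p/32$.

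Extend $\Phi_u$ by zero to signals, and put $\Delta=\bar H-f(W,\cdot)$. Ghost points are independent of $S$ and $\Phi_u$ is centered, so
$$\mathbb E[\delta_i(\Delta)\Phi_u(Z_i')]=p\,\mathbb E\langle\Delta,\Phi_u\rangle_\nu.$$
Hence $|\mathbb E\langle\Delta,\Phi_u\rangle_\nu|\le1/32$. Lemma 9 applies to $W$ by (3), and it gives
$$\mathbb E\langle H,\Phi_u\rangle_\nu\ge1/16.\tag{5}$$
For a proper member with $\mathbb E|F(\tilde W)-F(W)|\le p/32$, inequality (5) follows by applying Lemma 9 to $\tilde W$. The rest of the proof uses the residual only through (5).

Each ghost point is a query with probability $p$, so $\mathbb E\|H\|_\nu^2\le V/p\le2^b/p$. Outside $\mathcal E$, either $\langle H,\Phi_u\rangle_\nu\le2^{-b}\|H\|_\nu$ or $\mathcal B$ holds. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $2^{1-b}\sqrt{2^b/p}\le1/32$ to (5). Therefore
$$\mathbb E\big[\langle H,\Phi_u\rangle_\nu\mathbf 1_{\mathcal E}\big]\ge1/32.\tag{6}$$
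Writing $q=\mathbb P(\mathcal E)$, we deduce
$$q\ge2^{-10}p/V\qquad\text{and}\qquad q\cdot\mathrm{osc}\ge1/32.\tag{7}$$

**Part (a).** Take $m=1$. Apply (1) with $\lambda=b\log2$ to the event $\{Z_i\in\mathcal T(H)\}$. Under the product of the marginals, this event has probability at most $2^{-3b}$. Summing over $i$ and using the independence of the $Z_i$,
$$\mathrm{IOMI}\ge\sum_iI(H;Z_i)\ge qb\log2-n2^{-2b}.$$
By (7) and $V\le2^b$, we get $V\sum_iI(H;Z_i)\ge cb$. Since $b\ge n$, this proves (a), and also Corollary 5(i).

**Corollary 5(ii).** Let $A_S=\{h:\mathcal T(h)\text{ contains a training point}\}$. For any prior, $\mathbb EP(A_S)\le n2^{-3b}$. So $P(A_S)\le2^{-b}$ except with probability $2^{-b}$.

By (7), $\mathbb E[Q(S)(A_S)]\ge1/64$. Hence $Q(S)(A_S)\ge1/128$ with probability at least $1/128$. Apply (1) with $\lambda=b\log2$.

**A conditional information inequality.** For (b) and (c), we take $m=\lfloor(n\log b)^{1/2}\rfloor$ and $m=\lfloor(n\log b)^{2/3}\rfloor$, respectively. In both cases $m\le n^{5/6}$, $pn\ge1$, $K_0\ge2$ and $K_0\ge cm/\log b$.

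Let $\mathcal M$ be the event that some ghost point lies in $\mathcal T(H)$. Then $\mathbb P(\mathcal M)\le2^{-2b}$. Let $\mathcal K\supseteq\mathcal E$ be the event that at least $K_0$ columns of $\tilde S$ meet $\mathcal T(H)$. This event is determined by $(\mathcal G,H)$.

On $\mathcal K$, at most a $2^{-K_0}$ fraction of the values of $U$ avoid $\mathcal M$. Apply (1) to the law of $U$ given $(\mathcal G,H)$, with $\lambda=K_0\log2$, and average over $H$:
$$I^{\mathcal G}\ge\log2\cdot\big[K_0\mathbb P^{\mathcal G}(\mathcal K\setminus\mathcal M)-\mathbb P^{\mathcal G}(\mathcal K)\big].$$
Rearranging and using $K_0\ge2$,
$$\mathbb P^{\mathcal G}(\mathcal E)\le3I^{\mathcal G}/K_0+2\mathbb P^{\mathcal G}(\mathcal M).\tag{8}$$

**Part (b).** By (7), $q\ge4\cdot2^{-2b}$. Taking expectations in (8) gives $\mathrm{CMI}\ge K_0q/6$. Hence
$$\mathrm{osc}^2\,\mathrm{CMI}\ge(q\cdot\mathrm{osc})^2K_0/6\ge cK_0.$$
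It follows that $\mathsf B^{\rm osc}\ge c\sqrt{m/(n\log b)}\ge c(n\log b)^{-1/4}$.

**Part (c).** Let $J$ be the number of ghost queries, and let $\mathcal F=\{J\le4pn\}$. By Markov's inequality,
$$\mathbb E[\mathbf 1_{\mathcal F}J/n]=p\,\mathbb P\big(\mathrm{Binomial}(n-1,p)\le4pn-1\big)\ge2p/3.$$
The ghost sample is independent of $(S,H)$. Conditioning on the positions of its queries and using (6),
$$\mathbb E\Big[\mathbf 1_{\mathcal E\cap\mathcal F}\,\frac1n\sum_i\delta_i(H)\Phi_u(Z_i')\Big]=\mathbb E[\mathbf 1_{\mathcal F}J/n]\ \mathbb E\big[\langle H,\Phi_u\rangle_\nu\mathbf 1_{\mathcal E}\big]\ge\frac p{48}.$$
On $\mathcal F$, we have $\frac1n\sum_i\Phi_u(Z_i')^2\le4p$. Cauchy–Schwarz given $\mathcal G$, followed by (8), yields
$$\frac p{48}\le\mathbb E\sqrt{4p\,v^{\mathcal G}\,\mathbb P^{\mathcal G}(\mathcal E)}\le\sqrt{\frac{12p}{K_0}}\ \mathbb E\sqrt{v^{\mathcal G}I^{\mathcal G}}+\sqrt{8pV2^{-2b}}.$$
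The last term is at most $p/96$. So $\mathbb E\sqrt{v^{\mathcal G}I^{\mathcal G}}\ge c\sqrt{pK_0}$, and
$$\mathsf B^{\rm var}\ge c\sqrt{\frac{m^{1/2}}{n\log b}}\ge c(n\log b)^{-1/3}.\qquad∎$$

## Appendix B. Proof of Theorem 3

### B.1 Affine Minorants

Let $m\le n$. Starting at $w_1=0$, run $w_{t+1}=\Pi_{\mathcal W}(w_t-g_t/\sqrt m)$. Assume that the $g_t$ depend only on $Z_1,\dots,Z_{n'}$ and independent randomness, where $n'\le n/\sqrt m$. Assume also that
$$\mathbb E[g_t\mid g_{<t}]=\bar g_t:=\mathbb E_{Z\sim\mathcal D}\,g(w_t,Z),\qquad\mathbb E\|g_t\|^2\le2.$$
For $w\in\mathbb R^d$, define
$$\ell_m(w,z)=\frac1m\sum_{t\le m}\big[f(w_t,z)+\langle g(w_t,z),w-w_t\rangle\big],\qquad R_m(z)=f(W,z)-\ell_m(W,z).$$
The function $\ell_m(\cdot,z)$ is affine. Its slope has norm at most $1$ and its intercept has magnitude at most $2$. By convexity, $0\le R_m\le4$.

**Lemma 11.** *$\mathbb ER_m(Z_1')\le14/\sqrt m$ and $\mathbb E\frac1n\sum_iR_m(Z_i)\le15/\sqrt m$.*

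*Proof.* Let $\Lambda(w)=\mathbb E_Z\ell_m(w,Z)$. Then $\Lambda(w)\ge F^\star-\frac1m\sum_t\langle\bar g_t,w_t-w\rangle$. For all $w\in\mathcal W$, the regret inequality for projected gradient steps gives
$$\sum_t\langle\bar g_t,w_t-w\rangle\le\frac{\sqrt m}2+\frac{\sum_t\|g_t\|^2}{2\sqrt m}+\sum_t\langle\bar g_t-g_t,w_t\rangle+\Big\|\sum_t(\bar g_t-g_t)\Big\|.$$
The third term has mean zero, and the fourth has mean at most $\sqrt{2m}$. Thus $\mathbb E\min_{\mathcal W}\Lambda\ge F^\star-3/\sqrt m$. Together with (3), this proves the first claim.

The points $Z_i$ with $i>n'$ are independent of $\ell_m$. Bounding the slopes and intercepts separately,
$$\mathbb E\sup_{w\in\mathcal W}\Big|\frac1n\sum_i\ell_m(w,Z_i)-\Lambda(w)\Big|\le\frac{6n'}n+\frac3{\sqrt n}.$$
The second claim now follows from the empirical risk bound in (3). ∎

### B.2 The Surrogates

Let $\xi$ be an independent standard Gaussian vector. In parts (a) and (b), we use $g_t=g(w_t,Z_t)$, which is allowed for $m\le n^{2/3}$. Given $\tilde S$, the function $\ell_m$ is then determined by $U_1,\dots,U_m$. By (2) and the chain rule,
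$$I\big(U_1,\dots,U_m,\,W+\xi/\sqrt m\,;\,U\mid\tilde S\big)\le m\log2+m/2\le2m.\tag{9}$$

**Part (a).** Take $m=\lfloor\sqrt n\rfloor$, and let $H$ be $\ell_m(W+\xi/\sqrt m,\cdot)$ clipped to $[-3,3]$. Since $|\ell_m(W,z)|\le3$, we have $|\bar H(z)-f(W,z)|\le R_m(z)+m^{-1/2}$. Lemma 11 and (9) give
$$\mathsf B^{\rm osc}\le C\big(\sqrt{m/n}+m^{-1/2}\big)\le Cn^{-1/4}.$$

**Part (b).** Let $J=\lfloor\log_2n^{2/3}\rfloor$. Let the seed equal $j\in\{0,\dots,J\}$ with probability $\pi_j\propto2^{-3j/4}$. With the convention $\ell_{1/2}=0$, output
$$H=\pi_j^{-1}\,(\ell_{2^j}-\ell_{2^{j-1}})(W+2^{-j/2}\xi,\cdot).$$
The mean telescopes to $\bar H=\ell_{2^J}(W,\cdot)$, so $\mathrm{Res}\le C2^{-J/2}$.

For $j\ge1$,
$$\big[(\ell_{2^j}-\ell_{2^{j-1}})(W,z)\big]^2=(R_{2^{j-1}}(z)-R_{2^j}(z))^2\le4\big(R_{2^{j-1}}(z)+R_{2^j}(z)\big).$$
The Gaussian noise adds at most $4\cdot2^{-j}$ to this second moment. For $j=0$, the second moment is at most $10$. Lemma 11 and (9) therefore give
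$$V\le C\sum_j\pi_j^{-1}2^{-j/2}\le C2^{J/4},\qquad\mathrm{CMI}\le\sum_j\pi_j2^{j+1}\le C2^{J/4}.$$
Hence $\mathsf B^{\rm var}\le C(2^{J/4}/\sqrt n+2^{-J/2})\le Cn^{-1/3}$.

**Part (c).** Take $m=\lfloor(n^2/d)^{2/7}\rfloor$. Let $g_t$ be the mean subgradient on a fresh batch of $B=\lfloor n/m^{3/2}\rfloor$ training points, plus independent $\mathcal N(0,\mathrm I_d/d)$ noise. By (2), $I(g_t;S\mid g_{<t})\le d/(2B)$.

For $H=\ell_m(W+\xi,\cdot)$, we get
$$V\le C,\qquad\mathrm{Res}\le Cm^{-1/2},\qquad\mathrm{IOMI}\le dm^{5/2}/n+1/2.$$
Substituting the value of $m$ proves (c).

**Distribution-dependent surrogates.** Take $m=n$ and $g_t=\bar g_t$, so that $\ell_m$ does not depend on $S$. Then $H=\ell_m(W+\xi,\cdot)$ has $V\le C$, $\mathrm{IOMI}\le1/2$ and $\mathrm{Res}\le C/\sqrt n$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Construction

Let $\varepsilon=10^{-5}$, $d=C_1nb$ for a large constant $C_1$, and $M=\lfloor e^{d/16}\rfloor$. The domain is the unit ball. Write $\hat x=x/\|x\|$, and write $Ph$ for the integral of $h$ under $P$.

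Draw $\theta\sim\mathcal N(0,\mathrm I_d/d)$. Given $\theta$, let $X\sim\mathcal N(\theta,\varepsilon^2\mathrm I_d/d)$, and let $\gamma$ be the marginal law of $X$. There are two kinds of data points.

- A signal $x\in\mathbb R^d$ has loss $-\langle w,\hat x\rangle$.
- A query $(y_1,\dots,y_M)$ has loss $\max\{0,\max_l\langle w,\hat y_l\rangle-\frac12\}\in[0,\frac12]$.

Let $P_0=\gamma^{\otimes M}$. Obtain $P_\theta$ from $P_0$ by replacing one uniformly chosen entry with a copy of $X$. The distribution $\mathcal D_\theta$ returns the signal $X$ with probability $1-\varepsilon$. It returns a query from each of $P_0$ and $P_\theta$ with probability $\varepsilon/2$.

Suppose $\|\theta\|\ge1/2$. Then $\mathbb E\|\hat X-\hat\theta\|\le4\varepsilon$, so $|F(w)+\langle w,\hat\theta\rangle|\le6\varepsilon$. As in Lemma 9, (3) gives $\mathbb E\|W-\hat\theta\|^2\le26\varepsilon$. Writing $f_W=f(W,\cdot)$, we obtain
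$$\mathbb EP_\theta f_W\ge\tfrac12-\sqrt{26\varepsilon}-4\varepsilon\ge0.48,\qquad P_0f_W\le Me^{-d/8}\le0.01.\tag{10}$$
The second bound is the standard estimate for spherical caps.

Fix a $b$-bit family. Suppose, for a contradiction, that for every $\theta$ some admissible member has
$$\mathrm{Res}\le\varepsilon/600\qquad\text{and}\qquad V\cdot\mathrm{IOMI}\le b.$$
Refuting this proves the theorem, because $b\ge n$.

### C.2 Averaging the Surrogate

Fix $\theta$ with $\|\theta\|\ge1/2$, together with such a member. Put $\Sigma=P_0+P_\theta$ and $h^\circ=h-P_0h$. For every constant $a$,
$$\Sigma|h^\circ|\le3\Sigma|h-a|,\qquad\Sigma(h^\circ)^2\le6\Sigma(h-a)^2.$$
Take $a=h(Z_i)$, first with $h=\bar H-f_W$ and then with $h=H$. Using $\mathcal D_\theta\ge\varepsilon\Sigma/2$ and (10),
$$\mathbb E\Sigma|\bar H^\circ-f_W|\le6\,\mathrm{Res}/\varepsilon+0.02\le0.03,\qquad\mathbb E\Sigma(H^\circ)^2\le12V/\varepsilon.$$
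In particular, $\mathbb EP_\theta H^\circ\ge0.45$, so $V\ge c$.

Let $\kappa$ be the least power of two that is at least $24\cdot10^4V/\varepsilon$. Then $\kappa\le CV$. Average $\kappa$ copies of $H^\circ$ that are independent given $S$, and clip the result to $[0,\frac12]$. Call this function $Y$.

The averaging error is at most $\sqrt{24V/(\varepsilon\kappa)}\le0.01$, so $\mathbb E\Sigma|Y-f_W|\le0.04$. When $\|\theta\|<1/2$, set $Y=0$. Averaging over $\theta$ and using (10),
$$\mathbb E(P_\theta-P_0)Y\ge0.4.\tag{11}$$
Information is subadditive over conditionally independent copies. Since $\kappa\cdot\mathrm{IOMI}\le Cb$ for each $\theta$, we have $I(Y;S\mid\theta)\le Cb$.

### C.3 Upper Bound on the Information about $\theta$

Generate each $Z_i$ from its own copy $X_i$ of $X$, by a kernel that does not depend on $\theta$. The mean $\bar X$ of these copies is sufficient for $\theta$.

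The procedure that produces $Y$ from $S$ depends on $\theta$ only through the chosen member and $\kappa$. Including the case $Y=0$, there are at most $2^b(b+C)\le e^b$ possibilities. Therefore
$$I(Y;\theta\mid\bar X)\le b,\qquad I(Y;\bar X\mid\theta)\le Cb.\tag{12}$$

The Gaussian vectors $\theta$ and $\bar X$ have coordinatewise correlation $\rho=(1+\varepsilon^2/n)^{-1/2}$. Nelson's hypercontractive inequality [Nel73] states that
$$\mathbb E\varphi_1(\theta)\varphi_2(\bar X)\le\|\varphi_1\|_{1+\rho}\|\varphi_2\|_{1+\rho}.$$
We pass to its entropic form [CC09]. Let $Y'$ be a finite-valued function of $Y$. Take $\varphi_1^{1+\rho}$ and $\varphi_2^{1+\rho}$ to be the densities of the two marginals given $Y'$, relative to their unconditional laws. Donsker–Varadhan, applied to $\log(\varphi_1\varphi_2)$, gives
$$I(Y';\theta)+I(Y';\bar X)\le(1+\rho)\,I(Y';\theta,\bar X).$$
By the chain rule, this is equivalent to
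$$(1-\rho)\,I(Y';\theta,\bar X)\le I(Y';\theta\mid\bar X)+I(Y';\bar X\mid\theta).$$
Use (12) and $1-\rho\ge\varepsilon^2/(4n)$, and take the supremum over $Y'$. We obtain
$$I(Y;\theta)\le Cnb,\tag{13}$$
where $C$ does not depend on $C_1$.

### C.4 Lower Bound on the Information about $\theta$

Let $X$ be a fresh copy given $\theta$. Let $\pi_Y$ be its law given $Y$, and put $\varphi=d\pi_Y/d\gamma$. The density exists by (13). The mixture $\mathbb E^YP_\theta$ has density $\frac1M\sum_l\varphi(y_l)$ with respect to $P_0$.

Let $q_Y=\pi_Y(\varphi>\sqrt M)$, and split $\varphi$ at height $\sqrt M$. The lower part has second moment at most $\sqrt M$ under $\gamma$, and the upper part has integral $q_Y$. Hence
$$P_0\Big|\frac1M\sum_l\varphi(y_l)-1\Big|\le M^{-1/4}+2q_Y.$$
Since $|Y-\frac14|\le\frac14$, inequality (11) implies $0.4\le\frac14(M^{-1/4}+2\mathbb Eq_Y)$. So $\mathbb Eq_Y\ge1/2$.

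Finally, $\varphi\log\varphi\ge-1$ gives
$$I(Y;\theta)\ge I(Y;X)=\mathbb E\,\mathrm{KL}(\pi_Y\|\gamma)\ge\tfrac12\log\sqrt M-1\ge d/65.$$
This contradicts (13) when $C_1$ is large. ∎
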